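# On the Amount of Nonconstructivity in Probabilistic and Nearly Monotonic Learning from Text

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Stephan and Zeugmann determined how many help bits a learner needs, in the worst case, to identify the languages $L_0,\dots,L_n$ of a prescribed hypothesis space from text. The answer is $\log n$ for conservative learning of indexable classes and for learning recursively enumerable classes in the limit. It is $2\log n$ for strong-monotonic learning of indexable classes.

This paper shows how far these bounds drop when less is demanded of a learner that is told the binary length of $n$. If success is required only with probability $p$, both $\log n$ bounds become $\max\{0,\log n-(\log_2 e)/p\}$. For strong-monotonic learning and $p\ge 1/n$, only between $2\log_2(1/p)$ and $4\log_2(1/p)$ bits are saved. If a deterministic learner of an indexable class may interleave $k$ strong-monotonic sequences of hypotheses, the amount is $\log_2(1+n/k+n^2/k^3)$. All bounds hold up to additive constants.

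*Key words:* inductive inference, nonconstructivity, probabilistic learning, monotonic learning.

## 1. Introduction

A task that no algorithm solves may become solvable once a few well-chosen bits are supplied. Their number then measures how far the task is from being algorithmic. This view goes back to Bārzdiņš [2] and to Karp and Lipton [13]. Freivalds [8] called the measure the *amount of nonconstructivity*, and Freivalds and Zeugmann [9] applied it to the inference of functions.

Jain, Stephan and Zeugmann [11] treated language learning from text. In their model one help-word has to serve for all of $L_0,\dots,L_n$. They proved three logarithmic bounds, each tight up to an additive constant. So a substantial improvement is possible only if the learner is asked to do less, and it is natural to ask how many bits a given concession saves.

First, we let the learner toss coins and require success with probability $p$. Probabilistic learners were studied by Pitt [16] and, under monotonicity constraints, by Meyer [14]. Guessing part of the help-word saves $\log_2(1/p)$ bits. For the two $\log n$ bounds of [11] the true saving is exponentially larger: it is $(\log_2 e)/p$ bits, until none are left (cf. Theorems 3.1, 3.2, 3.8 and 3.9). Thus success probability about $2/\ln n$ halves the help-word, and probability about $1/\ln n$ makes its length bounded.

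The other bounds react differently. For strong-monotonic learning the saving is only of order $\log(1/p)$, and bounded help suffices only for $p=O(1/n)$ (cf. Theorems 3.3 and 3.4). For conservative learning of recursively enumerable classes, no limiting recursive amount suffices in the deterministic case [11, Theorem 3.11]. This remains so until $p$ is within a factor of four of blind guessing (cf. Theorem 3.10).

Second, we keep the learner deterministic and let it pursue $k$ lines of generalization instead of one. The help-word of [11] counts non-inclusions between pairs of languages. A coarser count of the same pairs gives about $n^2/k^2$ help-words, but the right number is of order $1+n/k+n^2/k^3$ (cf. Theorems 3.6 and 3.7). For $k$ of order $n^\alpha$, where $0\le\alpha\le1$, this means
$$\max\{2-3\alpha,\;1-\alpha\}\cdot\log n\pm O(1)$$
bits. The expression $n^2/k^3+n/k$ is the one that bounds the number of lines through $k$ of $n$ points in the plane [18].

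The extremal question behind the last result is essentially that of Bodwin, Hoppenworth and Trabelsi [3] on ordered path systems without bridges. For $r$ paths on $n$ nodes they bound the maximal total size by $\Omega(n^{2/3}r^{2/3})$ and $O(\min\{n^{1/2}r,\,nr^{1/2}\}+n+r)$. This upper bound is too weak for our purpose, so we prove the estimate we need in full (cf. Proposition 3.5).

## 2. Preliminaries

For recursion theory we refer to Rogers [17]. Strings are identified with natural numbers, and $\chi_L$ is the characteristic sequence of $L\subseteq\mathbb N$. We write $\lg$ for the binary logarithm and $H_m=1+\frac12+\dots+\frac1m$. As in [11], $\log n=\lfloor\lg n\rfloor+1$. Throughout, $n\ge1$,
$$\ell=\log n\qquad\text{and}\qquad V=\{0,\dots,2^\ell-1\}.$$

A *text* for $L$ is an infinite sequence that lists exactly the elements of $L$, possibly with pauses [10]. The set of numbers in a finite sequence $\sigma$ is $\mathrm{content}(\sigma)$.

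An *indexed family* is a sequence $(L_j)_{j\in\mathbb N}$ for which $x\in L_j$ is decidable in $j$ and $x$. We assume $L_0=\emptyset$, as [11] does for strong-monotonic learning. An *r.e. family* is a uniformly recursively enumerable sequence $(L_j)_{j\in\mathbb N}$. In both cases the family itself is the hypothesis space, that is, the hypothesis $j$ denotes $L_j$. Our upper bounds cover all its members and hence every subclass.

A learner maps initial segments of a text to hypotheses. A probabilistic learner also reads an infinite sequence of fair coin tosses, which stays fixed during a run.

**Definition 2.1.** A run on a text for $L$ *learns $L$ in the limit* if all its hypotheses are defined and they converge to an index of $L$. The run

- is *conservative* [1] if it abandons a hypothesis $j$ only after seeing a datum outside $L_j$;
- is *strong-monotonic* [12] if $L_i\subseteq L_j$ whenever $i$ is output before $j$;
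- has *width at most $k$* if it has no subsequence $j_0,\dots,j_k$ of hypotheses with $L_{j_a}\not\subseteq L_{j_b}$ for all $a<b$.

Width 1 is strong monotonicity. By Dilworth's theorem [5], width at most $k$ means that the hypotheses can be distributed over $k$ strong-monotonic subsequences. The learner need not announce the distribution.

Let $(p_\ell)$ be any recursive sequence of rationals in $(0,1]$, and let $(k_\ell)$ be any recursive sequence of positive integers. We abbreviate $p=p_\ell$ and $k=k_\ell$.

**Definition 2.2.** A learner $M$ *learns a family with probability $p$ and nonconstructivity $d(n)$* if for each $n$ there is a binary help-word $w$ with $|w|\le d(n)$ such that the following holds. For every $j\le n$ and every text for $L_j$, the run of $M(\cdot,w,\ell)$ learns $L_j$ in the limit with probability at least $p$.

Under a constraint from Definition 2.1, only runs that also satisfy the constraint count as successful. We say that $M$ *needs at least $d$ bits at $n$* if no shorter help-word works for this $n$.

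Unlike in [11], the learner is told $\ell$. This only strengthens the lower bounds. The upper bounds carry over to learners that are not told $\ell$ at a cost of $O(\log\log n)$ bits, since $\ell$ can be prefixed to the help-word.

## 3. Results

The constants in our upper bounds are absolute. In the lower bounds the family depends on $(p_\ell)$ or $(k_\ell)$, and the constant depends on the learner but not on $n$.

All lower bounds use blocks, as in [11]. For $\ell\ge2$, *block $\ell$* consists of the $\nu=2^{\ell-2}$ indices $j$ with $2^{\ell-2}\le j<2^{\ell-1}$. These are smaller than every $n$ with $\log n=\ell$. Different blocks use disjoint sets of numbers. When we build an indexed family, each number is put into languages during at most one step of the construction, and it encodes that step. Hence membership is decidable. Unused indices receive private singletons.

Let $M_0,M_1,\dots$ list the learners under consideration. A *candidate* is a machine $M_i(\cdot,w,\ell)$ with $i$ and $w$ fixed. Suppose that block $\ell$ can be built effectively so as to defeat any given $N$ candidates. We apply this to all candidates with $|w|\le\lg N-i-2$, of which there are at most $\sum_i N2^{-i-1}=N$. Then
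$$M_i\text{ needs at least }\lg N-i-2\text{ bits at every }n\text{ with }\log n=\ell. \tag{1}$$
Whenever rounding gives $N=0$ below, the asserted lower bound is at most a constant and there is nothing to prove.

### 3.1. Probabilistic Learning of Indexable Classes

We begin with conservative learning. The idea is that a target with few indices can be found by tossing coins, while targets with many indices are few and need little help.

**Theorem 3.1.** *Every indexed family can be learned conservatively with probability $p$ and nonconstructivity $\max\{0,\log n-(\lg e)/p\}+O(1)$.*

*Proof.* Assume first that $p\le1/3$, and let $\mu\ge1$ be maximal with $H_\mu+2\le1/p$. From $1+\ln(2\mu)\ge H_{\mu+1}>1/p-2$ we get $\mu>e^{1/p-3}/2$.

For a binary string $u$, let $V_u$ be the set of all $j\in V$ such that $u$ is a prefix of $\chi_{L_j}$. Put
$$\Phi(x)=\sum_{|u|=x}\min\{|V_u|,\mu\}.$$
Splitting a set cannot decrease its contribution, so $\Phi$ is non-decreasing. Its limit is $\Phi_\infty=\sum_K\min\{|K|,\mu\}\le2^\ell$, where $K$ ranges over the classes of indices in $V$ that denote the same language. The help-word encodes $z=\lfloor\Phi_\infty/\mu\rfloor$ and thus has the required length.

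The learner draws a uniformly random ordering of $V$. Independently, it draws a *mode* $m\in\{0,\dots,\mu\}$ with probability proportional to the weight
$$2\ \text{ for } m=0,\qquad \frac1{m+1}\ \text{ for }1\le m<\mu,\qquad 1\ \text{ for } m=\mu .$$
These weights add up to $H_\mu+2$. A string $u$ *stops* in mode $0$ if $\Phi(|u|)\ge\mu z$. It stops in mode $m\ge1$ if $|V_u|\le m$.

The initial hypothesis is $0$. On a segment of length $s$ with content $D\neq\emptyset$, the learner looks for the shortest stopping prefix $u$ of $\chi_D$ with $|u|\le s$. If $u$ exists and $V_u\ne\emptyset$, it outputs the first member of $V_u$ in the random ordering. In all other cases it repeats its hypothesis.

Every run is conservative. The initial hypothesis is abandoned only on nonempty data. A hypothesis $j$ obtained from $u$ is kept as long as $u$ is a prefix of $\chi_D$. When this ceases, $D$ has acquired some $x<|u|$ with $u(x)=0$, and $x\notin L_j$.

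The empty language is always learned. Let the target $L\neq\emptyset$ have $c\ge1$ indices in $V$. If $\chi_L$ has a stopping prefix and $u$ is the shortest one, then the run converges to the first member of $V_u$. This index is correct with probability $c/|V_u|$.

*Case 1.* $c\le\mu$.

In every mode $m\ge c$ a stopping prefix exists, and the learner succeeds with probability at least $c/m$. The total weight of success is at least
$$\sum_{m=c}^{\mu-1}\frac{c}{m(m+1)}+\frac c\mu=1 .$$

*Case 2.* $c>\mu$.

In mode $0$ a stopping prefix $u$ exists, and $\Phi_\infty-\Phi(|u|)<\mu$. Every string of length $|u|$ contributes a non-negative amount to this difference. The contribution of $u$ is $\sum_K\min\{|K|,\mu\}$, taken over the incorrect classes $K\subseteq V_u$. So $V_u$ contains fewer than $\mu$ incorrect indices, and $c/|V_u|>1/2$. Again the weight of success is at least 1.

In both cases the success probability is at least $1/(H_\mu+2)\ge p$.

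If $p>1/3$, we take $\mu=1$ and always use mode $0$. Then $V_u$ is a single class when a prefix $u$ of $\chi_L$ stops, so the learner always succeeds. This is the counting method of [11], and it uses $\ell+O(1)$ bits. □

The constant $\lg e$ is optimal. To show this we repeatedly discard a likely answer, a familiar source of harmonic bounds for randomized online algorithms (cf. [7]).

**Theorem 3.2.** *There is an indexed family such that every learner needs at least $\log n-(\lg e)/p-O(1)$ bits at every $n$ to learn it conservatively with probability $p$.*

*Proof.* Let $m$ be minimal with $pH_m>1$. Then $\ln m\le H_{m-1}\le1/p$. Fix a rational $p'$ with $1/H_m<p'<p$. We form $N=\lfloor\nu/m\rfloor$ disjoint groups of $m$ indices in block $\ell$ and assign one group to each candidate. By (1), it suffices that each group defeats its candidate $P$.

Initially all languages of the group equal $\{a\}$, where $a$ is private to the group. Consider the text $a,a,a,\dots$, and let $q_j$ be the probability that $j$ is the first index of the group that $P$ outputs on it. We have $\sum_jq_j\le1$, and the relation $q_j>r$ is r.e. for rational $r$.

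Let $S$ initially be the whole group. Whenever we discover some $j\in S$ with
$$q_j>p'/|S|, \tag{2}$$
we remove $j$ from $S$ and add a new number to $L_j$. If $S$ became empty, then $\sum_jq_j>p'H_m>1$. So the final set $S$ is nonempty, and $\sum_{j\in S}q_j\le p'$.

The indices of $\{a\}$ are exactly the members of $S$. On our text a conservative run never abandons an index of the group. Hence $P$ succeeds with probability at most $p'<p$. □

Next we turn to strong-monotonic learning. For $i,j\in V$ write
$$i\preceq_s j\iff L_i\cap[0,s)\subseteq L_j .$$
These preorders are decidable and decrease with $s$. For large $s$ they coincide with inclusion.

For $b\in\mathbb N$ we define a deterministic learner $G_b$ with initial hypothesis $0$. On a segment of length $s$ with content $D$, it considers all $j\in V$ with $L_j\cap[0,b)=D\cap[0,b)$. Among them it outputs the least $j$ for which the common prefix of $\chi_{L_j}$ and $\chi_D$, cut off at length $s$, is longest. If there is no such $j$, it repeats its hypothesis.

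Since $D$ grows, the hypotheses of $G_b$ increase with respect to $\preceq_b$. The common prefix stays bounded for incorrect indices, and its length tends to infinity for correct ones. So $G_b$ converges to the least correct index.

**Theorem 3.3.** *Every indexed family can be learned strong-monotonically with probability $p$ and nonconstructivity $\max\{0,2\log n-2\lg(1/p)\}+O(1)$.*

*Proof.* Let $m=\max\{1,\lfloor1/(10p)\rfloor\}$, and let $B$ be the number of pairs $(i,j)\in V^2$ with $L_i\not\subseteq L_j$. The help-word encodes $z=\lfloor B/m^2\rfloor$. The learner finds the least $b$ such that $\preceq_b$ omits at least $zm^2$ pairs.

Call $(i,j)$ *late* if $i\preceq_bj$ but $L_i\not\subseteq L_j$. There are fewer than $m^2$ late pairs, and they can be enumerated. If $m=1$, then $G_b$ is strong-monotonic and we are done. Otherwise let $j_*$ be the least index of the target. We use two strategies.

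(A) Put each index into a set $R$ independently with probability $1/(2m)$. Start with $0$, and pass on only those hypotheses of $G_b$ that belong to $R$. This succeeds if $j_*\in R$ and $R$ contains no late pair. If $j_*$ occurs in fewer than $m$ late pairs, the probability of this event is at least
$$\frac1{2m}\Bigl(1-\frac{m}{2m}-\frac{m^2}{4m^2}\Bigr)=\frac1{8m}.$$

(B) Enumerate without repetition the indices that occur in at least $m$ late pairs. There are fewer than $2m$ of them. Guess a position in $\{1,\dots,2m\}$, output $0$ until an index appears at that position, and output this index from then on. If $j_*$ is on the list, the success probability is at least $1/(2m)$.

Using (A) with probability $4/5$ and (B) otherwise gives success probability at least $1/(10m)\ge p$. □

Our lower bounds for monotonic learning use the following two tools.

*Shrinking the order.* Suppose the languages of a block are currently finite, and let $\le$ be a partial order contained in their inclusion preorder. For each $j$, add a new number to all $L_i$ with $j\le i$. Afterwards $L_i\subseteq L_j$ holds exactly if $i\le j$. Starting from equal singletons, we can thus realize any decreasing sequence of partial orders. Each language of the block then has a unique index, and non-inclusions are permanent.

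*The grid.* For integers $m\ge2$ and $g\ge1$, take the $2gm$ points $(x,y)$ with $0\le x<m$ and $0\le y<2g$. This is the standard configuration with many incidences (cf. [6], and [3] for path systems). Define strict partial orders by
$$(x,y)<_r(x',y')\iff x<x'\ \text{ and }\ y'-y\ge r(x'-x).$$
Let $T=\lceil g/m\rceil$. For $0\le r<T$ and $0\le a<g$, the *line* $\{(x,a+rx)\mid0\le x<m\}$ lies in the grid and is a chain of $<_r$. The $g$ lines of slope $r$ are disjoint.

*Round $r$* starts with the order $<_r$. To *release* a point $u$ of a line of slope $r$ means to delete all relations $u<v$ with $v$ on that line. Transitivity is preserved. Indeed, $y-rx$ is monotone with respect to $<_r$, so every point between $u$ and $v$ lies on the same line and loses its relation to $u$ as well. Whichever points are released, the resulting order contains $<_{r+1}$. So the next round can always be started.

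**Theorem 3.4.** *There is an indexed family such that every learner needs at least*
$$\max\{2\log n-4\lg(1/p),\ \log n-\lg(1/p)\}-O(1)$$
*bits at every $n$ to learn it strong-monotonically with probability $p$.*

*Proof.* Let $m=\lfloor1/p\rfloor+1$, so that $1/m<p\le2/m$. A *trail* of a candidate $P$ is a list $(\sigma_1,j_1),\dots,(\sigma_q,j_q)$ in which each $\sigma_i$ extends its predecessor and each of the events
$$P(\sigma_i)=j_i,\ \text{ and }P(\sigma_h)\text{ is defined and differs from }j_h\text{ for all }h<i$$
has probability greater than $1/m$. These events are disjoint, so $q\le m-1$. To *extend a trail to $j$* is to append a pair $(\sigma,j)$ with $\mathrm{content}(\sigma)$ contained in the current $L_j$. Such an extension can be searched for effectively.

Suppose that the block never changes again and that $P$ learns its languages as required. Then a trail can be extended to every $j$ in the block such that
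$$\mathrm{content}(\sigma_q)\subseteq L_j\quad\text{and}\quad L_{j_h}\not\subseteq L_j\text{ for all }h\le q. \tag{3}$$
For an empty trail there is no condition. To see this, take a text for $L_j$ that begins with $\sigma_q$. Its successful runs never output any $j_h$, and they converge to $j$. As they have probability greater than $1/m$, every sufficiently long initial segment will do.

Let $g=\lfloor\nu/(3m)\rfloor$ and $N=\lfloor gT/m\rfloor$. The block consists of the grid and a separate chain $c_0<\dots<c_{T-1}$, the *clock*. At the end of round $r$, we make $c_r$ incomparable to all other indices. Each of the $N$ candidates has one *clock trail*, initially empty, which it keeps throughout.

At the start of round $r$ all lines of slope $r$ are free. We repeatedly search, by dovetailing, for a candidate $P$ that can make one of the following moves.

(A) $P$ owns no line in this round. It extends its clock trail to $c_r$ and starts a new *line trail* at the first point of the next free line. It now owns this line.

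(B) $P$ owns a line in this round. It extends its line trail to the next point of that line.

After either move we release the grid point just used. The round ends when no line is free.

In (B) the next point exists, since trails have fewer than $m$ entries. Condition (3) holds for every requested extension: the last entry was below the requested index when it was recorded, and no entry is below that index now. Hence, if some search never ends, all candidates are defeated.

Suppose that every search ends. Since trails are bounded, all $T$ rounds are completed. In each round $g$ clock trails are extended. So $gT\le N(m-1)$, a contradiction. As $N\ge\lfloor g^2/m^2\rfloor$, (1) gives the first bound.

For the second bound we use the whole block as a clock and wait for one extension of a clock trail per round. The same argument defeats $\lfloor\nu/m\rfloor$ candidates. In each block we choose the construction that defeats more candidates. □

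### 3.2. Learning Indexable Classes with Bounded Width

In this subsection all learners are deterministic. A sequence $j_0,\dots,j_k$ is *increasing* for a preorder $\preceq$ if $j_a\preceq j_b$ for all $a<b$. It is *bad* if $j_a\not\preceq j_b$ for all $a<b$. The upper bound rests on the following proposition, whose proof we postpone.

**Proposition 3.5.** *Let ${\le_0}\supseteq{\le_1}\supseteq\dots\supseteq{\le_r}$ be preorders on a set of $n$ elements, and let $k\ge1$. Suppose that for each $t=1,\dots,r$ some sequence $C_t$ of length $k+1$ is increasing for $\le_{t-1}$ and bad for $\le_t$. Then $r=O(n/k+n^2/k^3)$.*

**Theorem 3.6.** *Every indexed family can be learned with width at most $k$ and nonconstructivity $\lg(1+n/k+n^2/k^3)+O(1)$.*

*Proof.* Let $s_0=0$. Let $s_t$ be the least $s>s_{t-1}$, if there is one, such that some sequence of length $k+1$ in $V$ is increasing for $\preceq_{s_{t-1}}$ and bad for $\preceq_s$. The help-word encodes the largest $r$ for which $s_r$ exists. Since $|V|\le2n$, Proposition 3.5 bounds its length.

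The learner computes $b=s_r$ and behaves like $G_b$. Its hypotheses increase for $\preceq_b$. A subsequence of length $k+1$ that is bad for inclusion would be bad for $\preceq_s$ for all large $s$. Then $s_{r+1}$ would exist, which is not the case. □

**Theorem 3.7.** *There is an indexed family such that every deterministic learner needs at least $\lg(1+n/k+n^2/k^3)-O(1)$ bits at every $n$ to learn it with width at most $k$.*

*Proof.* Use the grid with $m=k+1$ and $g=\lfloor\nu/(2m)\rfloor$. It has $N=gT\ge\max\{g,g^2/m\}$ lines. We treat them one at a time in order of slope.

Let $j_0,\dots,j_k$ be the current line, so that $L_{j_0}\subset\dots\subset L_{j_k}$. We search for a candidate $P$ that has not been handled yet and for successive extensions $\sigma_0,\dots,\sigma_k$ with $\mathrm{content}(\sigma_i)\subseteq L_{j_i}$ and $P(\sigma_i)=j_i$ for all $i$.

If the search never ends, the block stays as it is. A candidate that learned these $k+1$ languages would yield such sequences one after another. So all remaining candidates fail.

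If the search ends, we release all points of the line. Now $\sigma_k$ begins a text for $L_{j_k}$, and on it $P$ has output $k+1$ languages that are incomparable forever. So $P$ is defeated.

Thus $N$ candidates are defeated, and (1) applies. □

It remains to prove the proposition. The use of random sampling follows the approach of Clarkson et al. [4] to incidence bounds. The Claim below is an analogue of the bound of Pach and Tóth [15] for graphs drawn with few crossings per edge.

*Proof of Proposition 3.5.* Each step deletes a pair, so $r\le n^2$. This settles $k=1$. Let $k\ge2$.

We first pass to partial orders. The entries of $C_t$ are pairwise inequivalent under $\le_t$. Keep only one entry from each equivalence class of $\le_{t-1}$. The number of entries deleted is at most the increase in the number of classes at step $t$. So now
$$\sum_t|C_t|\ge(k+1)r-n. \tag{4}$$

Let $h_t(u)=|\{x\mid x\le_tu\}|$. Order the elements linearly by the lexicographic order of $(h_0(u),\dots,h_r(u))$, breaking ties arbitrarily. If $u$ is strictly below $v$ in $\le_t$, then $h_i(u)\le h_i(v)$ for $i<t$ and $h_t(u)<h_t(v)$, so $u$ comes first. Intersect every $\le_t$ with this linear order. We obtain decreasing partial orders such that $C_t$ is a chain of $\le_{t-1}$ and an antichain of $\le_t$.

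Put $U_t=\{v\mid u\le_tv\text{ for some }u\in C_t\}$. For $t<s$ we have:

(a) $U_t\cap C_s$ is a final segment of $C_s$.

(b) If $u\in C_t\cap C_s$, then $u$ is the first element of this segment. In particular, $|C_t\cap C_s|\le1$.

Property (a) holds because $C_s$ is a chain of $\le_t$. For (b), an earlier element $x\in U_t$ would give $u'\le_tx<_tu$ with $u'\in C_t$, although $C_t$ is an antichain.

An *incidence* is a pair $(s,u)$ such that $u\in C_s$ has both an immediate predecessor $u^-$ and an immediate successor $u^+$ in $C_s$. By (4) there are at least $(k-1)r-n$ incidences. An index $t<s$ *cuts* $(s,u)$ if $u^-\notin U_t$ and $u^+\in U_t$. The *load* of an incidence is the number of indices that cut it.

By (a), each $t$ cuts at most two incidences of each later chain. So the loads add up to at most $r^2$. By (b), only the earliest chain through $u$ can give load $0$ at $u$. So at most $n$ incidences have load $0$.

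*Claim.* For every integer $a\ge1$, the set $X$ of incidences with load in $[a^2,4a^2)$ has size $O(an)$.

Call $(t,u)\in X$ *deep* if $X$ contains at least $2a$ incidences $(s,u)$ with $s>t$. Fix $2a$ of them as its *followers*. At most $2an$ members of $X$ are not deep.

On each chain, *mark* every 65th deep incidence, beginning with the first. Between consecutive marked incidences $(t,u')$ and $(t,u)$ lie at least 64 members of $X$. Hence at least $32a^2$ indices $i<t$ satisfy $u'\notin U_i$ and $u\in U_i$.

Put each index into a set $R$ independently with probability $\rho=1/(32a^2)$. Let $\Pi_t$ be the partition generated by the sets $U_i$ with $i\in R$ and $i<t$. A marked incidence $(t,u)$ is *good* if

(i) $t\in R$;

(ii) at least $a$ of its followers are cut by no $i\in R$ with $i<t$;

(iii) $\Pi_t$ separates $u$ from the preceding marked element of $C_t$, if there is one.

A given follower is cut by a member of $R$ with probability at most $4a^2\rho=1/8$. By Markov's inequality, (ii) fails with probability at most $1/4$. Condition (iii) fails with probability at most $(1-\rho)^{32a^2}<1/2$. Both depend only on choices for indices below $t$. So a marked incidence is good with probability at least $\rho/4$.

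Let $(t,u)$ be good, and consider a follower as in (ii). By (a), its neighbours $u^-$ and $u^+$ lie in the same class of $\Pi_t$ as $u$. By (b), $u^-\notin U_t$ and $u^+\in U_t$. Different followers have different neighbours, because their chains share only $u$. So in passing from $\Pi_t$ to $\Pi_{t+1}$, the class of $u$ splits into two parts of at least $a$ elements each. By (a) and (iii), different good incidences of $C_t$ lie in different classes of $\Pi_t$.

There are at most $n/a$ such splits altogether. Indeed, the sum of $\max\{0,|K|/a-1\}$ over all classes $K$ starts below $n/a$, never increases, and drops by 1 at each such split. Taking expectations, at most $4n/(a\rho)=128an$ incidences are marked. Therefore $|X|\le2an+65\cdot128an$, and the Claim is shown.

Let $A\ge1$ be the least power of 2 with $A^2\ge4r/k$. At most $r^2/A^2\le kr/4$ incidences have load at least $A^2$. The Claim for $a=1,2,4,\dots,A/2$ shows that $O(An)$ incidences have smaller load. Since $k-1\ge k/2$, we obtain
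$$kr/4=O(An)=O\bigl(n+n\sqrt{r/k}\bigr).$$
Hence $r=O(n/k)$ or $r=O(n^2/k^3)$. □

### 3.3. Probabilistic Learning of Recursively Enumerable Classes

For learning in the limit, the arguments for conservative learning can be repeated one jump higher.

**Theorem 3.8.** *Every r.e. family can be learned in the limit with probability $p$ and nonconstructivity $\max\{0,\log n-(\lg e)/p\}+O(1)$.*

*Proof.* Use the help-word and the learner of Theorem 3.1. On a segment of length $s$, the sets $V_u$ and the function $\Phi$ are computed from the elements enumerated within $s$ steps. The rule is now applied also when $D=\emptyset$.

Suppose $u$ is the shortest prefix of $\chi_L$ that stops with respect to the true values. The approximations to all $V_{u'}$ with $|u'|\le|u|$ are eventually correct, and $u$ is eventually a prefix of $\chi_D$. So the run converges to the first member of $V_u$. The computation of the success probability used nothing else. □

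**Theorem 3.9.** *There is an r.e. family such that every learner needs at least $\log n-(\lg e)/p-O(1)$ bits at every $n$ to learn it in the limit with probability $p$.*

*Proof.* Choose $m$, $p'$ and the groups as in Theorem 3.2. Give each group a private infinite recursive set $Z$, and run its candidate $P$ on the increasing text for $Z$. Let $y_s$ be the latest hypothesis produced within $s$ steps of this simulation, or $0$ if there is none. It depends on at most $s$ coin tosses.

Let $q_j$ be the probability that $y_s=j$ for almost all $s$. Then $\sum_jq_j\le1$ and
$$q_j=\sup_s\ \inf_{s'\ge s}\ \Pr[y_s=\dots=y_{s'}=j].$$
So the relation $q_j>r$ is $\Sigma_2$ for rational $r$. Hence the removal process (2) can be carried out with the halting problem as oracle. As before, its final set $S$ is nonempty and $\sum_{j\in S}q_j\le p'$. Moreover, $S$ is $\Pi_2$, uniformly in the group.

Write $j\in S\iff\forall x\,\exists y\,Q(j,x,y)$ with $Q$ recursive, and put
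$$L_j=\{z\in Z\mid\forall x\le z\ \exists y\ Q(j,x,y)\}.$$
These sets are uniformly r.e., and the indices of $Z$ are exactly the members of $S$. So $P$ learns $Z$ from the chosen text with probability at most $p'<p$. Now apply (1). □

Finally, we consider conservative and strong-monotonic learning of r.e. families. For $p\le2^{-\ell}$ no help is needed, since the learner can guess an index in $V$ and keep it. Slightly above this value the situation changes completely. The proof extends the idea of [11, Theorem 3.11] of copying the data presented into all competing languages.

**Theorem 3.10.** *Suppose that $p_\ell>4\cdot2^{-\ell}$ for infinitely many $\ell$. For every limiting recursive function $h$ there is an r.e. family that can be learned neither conservatively nor strong-monotonically with probability $p$ and nonconstructivity $h(n)$.*

*Proof.* Consider a block with $p\nu>1$, and fix a rational $p'$ with $1/\nu<p'<p$. Its languages start as pairwise disjoint infinite recursive sets. We treat in parallel all candidates $M_i(\cdot,w,\ell)$ such that $i\le\ell$ and $|w|$ is at most some value in a fixed convergent approximation to $h(2^{\ell-1})$. There are finitely many of them.

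Fix a candidate. Call a run *clean on $\sigma$* if it is defined throughout $\sigma$ and outputs there at most one distinct index of the block. Start with the empty sequence $\sigma$ and go cyclically through the indices $j$ of the block. Search for a proper extension $\sigma'$ of $\sigma$ with $\mathrm{content}(\sigma')\subseteq L_j$ such that
$$\Pr[\text{the run is clean on }\sigma\text{ and outputs }j\text{ on }\sigma']>p'. \tag{5}$$
If one is found, add its content to all languages of the block, replace $\sigma$ by $\sigma'$, and proceed to the next index.

A run belongs to at most two of the $\nu$ events (5) of a full cycle. A run that belongs to two of them was clean before the cycle and is not clean afterwards. Such runs have probability at least $\nu p'-1>0$. So only finitely many cycles are completed, and the search for some pair $(\sigma,j)$ never ends.

In total only finitely many numbers are added, so the languages of the block remain pairwise incomparable. Take a text for $L_j$ that begins with $\sigma$. A successful strong-monotonic run is clean on $\sigma$ by incomparability. A successful conservative run is clean on $\sigma$ because all languages of the block contain $\mathrm{content}(\sigma)$. Successful runs converge to $j$. If they had probability at least $p$, the search would end.

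So $M_i$ fails at $n=2^{\ell-1}$ for every such block with $\ell\ge i$. □

## 4. Conclusions

The bounds of Jain, Stephan and Zeugmann respond to randomization in three different ways. For conservative learning of indexable classes and for learning r.e. classes in the limit, success probability $p$ is worth $(\lg e)/p$ help bits, up to an additive constant. For strong-monotonic learning of indexable classes it is worth only $\Theta(\log(1/p))$ bits. For conservative or strong-monotonic learning of r.e. classes, no limiting recursive amount suffices until $p$ is close to the probability of a blind guess.

Allowing width $k$ saves $3\lg k$ of the $2\log n$ bits as long as $k\le\sqrt n$. For $\sqrt n\le k\le n$, the amount that remains is $\lg(n/k)\pm O(1)$.

One gap is left. For probabilistic strong-monotonic learning we have located the coefficient of $\lg(1/p)$ only between 2 and 4. Also, our lower bounds, like those stated in [11], concern a prescribed hypothesis space. We make no claim about learners that may choose their own.
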